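# Optimal Error of Relative Entropy Privacy against High-Entropy Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Xia and He proposed to protect each of $n$ records against all adversaries whose prior has entropy at least $b$. They asked how to control the relative entropy between a record's posterior and its prior at the worst output. We determine the accuracy that this requirement permits. Let records take $q$ values, assume $\kappa:=n\log q-b\ge 2\log q$, let the privacy level be $\epsilon\le1$, and put $N=\epsilon n/\kappa$.

For a fixed $m$-dimensional linear query, as $\kappa,N\to\infty$, we find the optimal worst-case $L^p$ error with its leading constant. Its order is $(\log N/N)^{1/(m+p)}$, except for $m=p=1$, where it is $\log N/\sqrt N$. For an arbitrary query into a separable metric space, and $\epsilon$ below an absolute constant, we characterize the optimal error up to absolute constant factors in the error and in $\epsilon$. In both cases the matching mechanism answers almost truthfully on atypical datasets and outputs decoys on typical ones.

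## 1 Introduction

A privacy mechanism should answer a query without teaching much about any one individual. Differential privacy [2] ensures this when the adversary regards the records as independent. When all priors are allowed, strong guarantees of this kind exclude accurate answers [3]. Bayesian privacy models therefore restrict the priors, and Wu, Xia and He [1] proposed a restriction that involves no independence.

**Assumption 1 ([1]).** *The adversary's prior on $X=(X_1,\dots,X_n)$ belongs to $\Delta_b=\{P:H(P)\ge b\}$.*

For an output $Y$, they introduce three requirements, in decreasing order of strength:

- information privacy, $I_\infty(X_i;Y)\le\epsilon$, where $I_\infty$ is the largest logarithm of a posterior-to-prior ratio;
- relative entropy privacy, $\max_r D((X_i|Y=r)\|X_i)\le\epsilon$;
- mutual information privacy, $I(X_i;Y)\le\epsilon$.

Their tradeoff theorems treat the first requirement, with $\Delta_b$ replaced by parametrized classes of priors. The other two are left open [1, Section 8]. Later work [5,6] studies the third, which holds only on average over the outputs. We study the second, which holds for every output, and we work with $\Delta_b$ itself.

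Let records take $q$ values, and write
$$\kappa=n\log q-b,\qquad N=\epsilon n/\kappa .$$
Thus $\kappa$ is the number of nats that the adversary may already know. The simplest case of our results is the following.

**Corollary 1 (of Theorem 3).** *Let the records be bits and let the query be the fraction of ones. Suppose $\epsilon\le1$, $\kappa\to\infty$ and $N\to\infty$. Under $\epsilon$-relative entropy privacy with respect to $\Delta_b$, the optimal worst-case mean absolute error is*
$$(1+o(1))\,\frac{\log N}{4\sqrt N}.$$
*With $H_2$ the binary entropy in nats, the optimal worst-case root mean square error is*
$$(1+o(1))\left(\frac{\log N}{2\sqrt3\,N}\int_0^1\frac{(y-1/2)^2}{\log 2-H_2(y)}\,dy\right)^{1/3}.$$

Here is an informal reason for the cube root. An adversary in $\Delta_b$ may believe that, with probability about $\kappa/n$, the first record has a rare value and the whole dataset is atypical. No output may be more than about $N/\log N$ times likelier under this hypothesis than under its negation. A mechanism with error $\sigma$ distinguishes about $1/\sigma$ atypical answers, so on typical data it must imitate each of them with probability about $\log N/N$. This forces $\sigma^2\gtrsim\sigma^{-1}\log N/N$.

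### 1.1 Contribution and Outline

All results assume $\kappa\ge2\log q$ and $\epsilon\le1$. Error is measured on the worst dataset.

1. For a fixed linear query, in any norm and any moment $p\ge1$, we determine the optimal error up to a factor $1+o(1)$ as $\kappa,N\to\infty$ (Theorem 3). Additive noise attains the same order against the larger class of priors within relative entropy $\kappa$ of some product distribution (Theorem 4).
2. For arbitrary queries and sufficiently small $\epsilon$, we give a formula for the optimal error that is tight up to absolute constants in the error and in $\epsilon$ (Theorem 2).
3. For sufficiently small $\epsilon$, protecting each record already protects the whole dataset, up to an absolute constant (Theorem 1). This gives group privacy with no dependence on the group size. Composition, in contrast, fails for two releases (Proposition 2).

Section 2 fixes notation, and Section 3 describes the private mechanisms. Section 4 proves the tradeoffs. Sections 5 and 6 treat groups and composition. Section 7 credits further related ideas, and Section 8 lists what remains open.

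## 2 Preliminaries

### 2.1 The Setting

Logarithms are natural. Records lie in a set $\mathcal X$ of size $q\ge2$, and $U$ is the uniform distribution on $\mathcal Z=\mathcal X^n$. Then $\Delta_b=\{P:D(P\|U)\le\kappa\}$. Throughout,
$$\kappa\ge2\log q,\qquad 0<\epsilon\le1,\qquad T=\kappa/\epsilon,\qquad N=n/T .$$
For $A\subseteq\mathcal Z$, put $t(A)=\log(1/U(A))$, with $t(\emptyset)=\infty$. We write $U_A$ for the uniform distribution on $A$ and $\mathbb E[\,\cdot\,|A]$ for expectation under it.

A mechanism $\mathcal M$ is given by densities $w_r(x)$ of the output $r\in\mathcal R$ on input $x$, with respect to a fixed $\sigma$-finite measure. If $\mathbb E_Pw_r>0$, the posterior of $P$ is $P^r(x)=P(x)w_r(x)/\mathbb E_Pw_r$. The $i$th marginal of $P$ is $P_i$. We write $Q_A$ for the output distribution when $X\sim U_A$, and $Q=Q_{\mathcal Z}$.

The mechanisms of [1] ignore the order of the records. Our lower bounds do not need this restriction. Our constructions depend on $x$ only through the query answer, so they respect it whenever the query does.

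### 2.2 Other Materials

Put
$$\varphi(v)=v\log v-v+1,\qquad \psi(u)=\varphi(1+|u|).$$
Let $\Phi:[0,\infty]\to[1,\infty]$ be the inverse of $\varphi$ on $[1,\infty]$.

**Lemma 1.**

1. *The function $\psi$ is convex, $\psi(u)\le u^2/2$, and $\psi(1/2)\ge1/12$. For $u\ge-1$, $\psi(u)\le\varphi(1+u)\le3\psi(u)$.*
2. *For $c\ge1$, $\psi(cu)\le c^2\psi(u)$. Also $\psi(u+u')\le2\psi(u)+2\psi(u')$.*
3. *We have $\Phi(1)=e$, $\Phi(cs)\le c\Phi(s)$ for $c\ge1$, and $\Phi(s)\sim s/\log s$ as $s\to\infty$. For an absolute constant $C_0\ge1$,*
$$\frac1{\Phi(s)}\le \frac{C_0\log(2+s)}s\quad(s>0),\qquad \Phi(C_0s)\ge8\Phi(s)\quad(s\ge1).$$
4. *The function $F(u)=\Phi(u^2)$ satisfies $F(u+u')\le F(u)F(u')$ for $u,u'\ge0$.*

*Proof.* For $u\ge0$ we have $\psi'(u)=\log(1+u)$. This gives convexity and $\psi(u)\le u^2/2$, and also $\psi(u)\ge u^2/3$ for $|u|\le1$. On $[-1,0]$ we have $u^2/2\le\varphi(1+u)\le u^2$, which completes item 1. Item 2 follows from $\log(1+cu)\le c\log(1+u)$ and convexity.

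For item 3, note that $\Phi$ is concave with $\Phi(0)=1$, that $\varphi(v)\sim v\log v$, and that $\varphi(8v)/\varphi(v)$ is bounded for $v\ge e$.

For item 4, the inverse of $\log F$ is
$$z\mapsto\sqrt{\varphi(e^z)}=z\Big(\int_0^1\tau e^{z\tau}d\tau\Big)^{1/2}.$$
The second factor is increasing and log-convex, so the product is convex on $[0,\infty)$. Hence $\log F$ is concave. It vanishes at $0$, so it is subadditive. ∎

We use the variational inequality $\mathbb E_PG\le D(P\|P_0)+\log\mathbb E_{P_0}e^G$ [15]. Taking $G=t(A)\mathbf 1_A$ gives, for nonempty $A$,
$$P(A)\,t(A)\le\kappa+\log2\qquad(P\in\Delta_b).\tag{1}$$

**Lemma 2.** *Let $v$ be a positive multiple of $w_r$ with $\mathbb E_Pv>0$. Then $D(P^r\|P)\le\mathbb E_P\varphi(v)/\mathbb E_Pv$. If $\mathbb E_P\psi(v-1)\le\delta\le1/12$, then $D(P^r\|P)\le6\delta$.*

*Proof.* Direct computation gives $D(P^r\|P)=(\mathbb E_P\varphi(v)-\varphi(\mathbb E_Pv))/\mathbb E_Pv$. Under the last hypothesis, Jensen's inequality gives $\mathbb E_Pv\ge1/2$, and Lemma 1 gives $\mathbb E_P\varphi(v)\le3\delta$. ∎

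## 3 The Model of Relative Entropy Privacy

**Definition 1.** *A mechanism satisfies $\epsilon$-relative entropy privacy with respect to $\Delta$ [1] if $D(P^r_i\|P_i)\le\epsilon$ for all $i$, all $P\in\Delta$ and all $r$ with $\mathbb E_Pw_r>0$. We call it jointly $\epsilon$-private if $D(P^r\|P)\le\epsilon$ for all such $P$ and $r$.*

We shorten the first term to *$\epsilon$-private*, and $\Delta=\Delta_b$ unless stated otherwise. Joint privacy implies privacy by data processing. Merging outputs preserves both properties, by convexity of relative entropy.

The lower bounds use a prior that ties a rare value of one record to a chosen set of datasets.

**Lemma 3.** *Let $a\ne a'$, let $A\subseteq\{x_1=a\}$ be nonempty, and let $\pi\in(0,1)$ satisfy $\pi t(A)\le\kappa-\log q$. Then*
$$P=\pi U_A+(1-\pi)U_{\{x_1=a'\}}\tag{2}$$
*belongs to $\Delta_b$. Suppose further that $\mathcal M$ is $\epsilon$-private and $\eta:=\pi\Phi(1/\pi)<1$. Put $\alpha=\mathbb E[w_r|A]$ and $\beta=\mathbb E[w_r|x_1=a']$. If $\alpha+\beta>0$, then $\beta>0$ and*
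$$\psi(\alpha/\beta-1)\le(1-\eta)^{-2}\,\epsilon/\pi .$$
*Here $\eta\le1/2$ for $\pi\le1/100$, and $\eta\to0$ as $\pi\to0$.*

*Proof.* By convexity, $D(P\|U)\le\pi t(A)+\log q\le\kappa$.

Let $\pi'$ be the posterior probability of $X_1=a$, and put $\rho=\pi'/\pi$. Then
$$\epsilon\ge D(P_1^r\|P_1)=\pi\varphi(\rho)+(1-\pi)\,\varphi\Big(\frac{1-\pi'}{1-\pi}\Big)\ge\pi\varphi(\rho).$$
Hence $\pi'\le\eta<1$, so $\beta>0$. Bayes' rule gives $\alpha/\beta-1=(\rho-1)/(1-\pi')$, and Lemma 1 gives the inequality. The last assertion holds because $\Phi(s)/s$ decreases to $0$ and $\varphi(50)>100$. ∎

For outputs with $\mathbb E_Uw_r>0$, put $v_r=w_r/\mathbb E_Uw_r$.

**Theorem 1.** *There is an absolute constant $C_1\ge1$ with the following properties.*

1. *If $\mathcal M$ is $\epsilon$-private, then for every such $r$ and every nonempty $A\subseteq\mathcal Z$,*
$$\psi\big(\mathbb E[v_r|A]-1\big)\le C_1\epsilon\,(1+t(A)/\kappa).\tag{3}$$
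2. *If (3) holds for all such $r$ and $A$, and $\epsilon\le\epsilon_0:=1/(240C_1)$, then $\mathcal M$ is jointly $30C_1\epsilon$-private.*

*Proof.* For item 1, put $\beta_a=\mathbb E[w_r|x_1=a]$. Apply Lemma 3 with $A=\{x_1=a\}$ and $\pi=1/100$. It shows that every $\beta_a$ is positive and that $\psi(\beta_a/\beta_{a'}-1)\le400\epsilon$ for all $a,a'$. Since $\mathbb E_Uw_r$ lies between the smallest and largest $\beta_a$, each ratio $\gamma=\beta_{a'}/\mathbb E_Uw_r$ satisfies
$$\psi(\gamma-1)\le400\epsilon,\qquad \gamma\le\Phi(400).$$

Now let $A\subseteq\{x_1=a\}$ and $a'\ne a$. Lemma 3 with $1/\pi=100(1+t(A)/\kappa)$ shows that $\lambda=\mathbb E[w_r|A]/\beta_{a'}$ satisfies $\psi(\lambda-1)\le400\epsilon(1+t(A)/\kappa)$. Since
$$\mathbb E[v_r|A]-1=\gamma(\lambda-1)+(\gamma-1),$$
Lemma 1 proves (3) for these sets.

Split a general $A$ into the sets $A_a=A\cap\{x_1=a\}$, with weights $p_a=U(A_a)/U(A)$. Summing over the nonempty parts,
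$$\sum_ap_a\,t(A_a)\le t(A)+\log q\le t(A)+\kappa/2.$$
Convexity of $\psi$ now gives (3), with the constant multiplied by $3/2$.

For item 2, put $\delta=C_1\epsilon$ and $W=\kappa\,(\psi(v_r-1)/\delta-1)_+$. For $s>0$, apply (3) to $\{W>s,\ v_r>1\}$ and to $\{W>s,\ v_r<1\}$. Each of these sets has $t\ge s$. Thus $U(W>s)\le2e^{-s}$, and so $\mathbb E_Ue^{W/2}\le3$.

For $P\in\Delta_b$, the variational inequality gives $\mathbb E_PW\le2(\kappa+\log3)\le4\kappa$. Hence $\mathbb E_P\psi(v_r-1)\le5\delta$, and Lemma 2 applies. ∎

### 3.1 Utility Measure

Let $f:\mathcal Z\to\mathcal R$ be a query into a separable metric space $(\mathcal R,d)$, and let $1\le p<\infty$. The *error* of $\mathcal M$ is
$$\max_{x}\big(\mathbb E\,d(\mathcal M(x),f(x))^p\big)^{1/p}.$$
We write $\mathrm{Err}_p(f)$ for its infimum over $\epsilon$-private mechanisms. For $p=1$, the error is the expected distortion of [1, Section 3.2] under the worst data distribution.

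### 3.2 Some Related Works

The largest posterior-to-prior relative entropy was used by Evfimievski, Gehrke and Srikant [4] under the name worst-case information. Its combination with $\Delta_b$ is due to [1].

For mutual information under $\Delta_b$, Wu [5] bounds group and composition leakage through a difference of two capacities. Wu et al. [6] give numerical algorithms for the leakage–distortion tradeoff and analyze parity queries. Neither paper gives error rates for Definition 1, and we know of no work that does.

Saeidian, Oechtering and Skoglund [7] use a mixture related to (2) to show that the Laplace mechanism can have almost maximal pointwise leakage. Theorem 1 is in the spirit of Dodis and Smith's equivalence between entropic security and indistinguishability [8]. That equivalence concerns min-entropy and statistical distance, whereas (3) constrains every single output.

## 4 Privacy-Utility Tradeoff

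We first describe the mechanisms that match the lower bounds. Choose a set $A_0$ of typical inputs. On $\mathcal Z\setminus A_0$, run any mechanism whose densities are at most $h$, and let $Z_r=\{x\notin A_0:w_r(x)>0\}$. On $A_0$, ignore the input and draw the output from a density $\nu$. We call this a *decoy mechanism*.

**Lemma 4.** *Put $\kappa'=\kappa+\log2$ and $\zeta=\kappa'/t(\mathcal Z\setminus A_0)$. Suppose that $\zeta<1$ and that, for some $T'>0$,*
$$\nu(r)\ge h/\Phi(t(Z_r)/T')\quad\text{for all }r.$$
*Then the decoy mechanism is jointly private at level $(\zeta+\kappa'/T')/(1-\zeta)$. This level is at most $\epsilon$ if $t(\mathcal Z\setminus A_0)\ge T'=5T$.*

*Proof.* If $\nu(r)=0$, then $Z_r=\emptyset$ and $w_r\equiv0$. Otherwise put $v=w_r/\nu(r)$. Then $v=1$ on $A_0$, $v\le\Phi(t(Z_r)/T')$ on $Z_r$, and $v=0$ elsewhere. Since $\varphi\le1$ on $[0,1]$,
$$\varphi(v)\le\mathbf 1_{\mathcal Z\setminus A_0}+\frac{t(Z_r)}{T'}\mathbf 1_{Z_r},$$
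where the last term is absent if $Z_r=\emptyset$. By (1), $\mathbb E_P\varphi(v)\le\zeta+\kappa'/T'$ and $\mathbb E_Pv\ge1-\zeta$. Lemma 2 gives the first claim. For the second, $\kappa'\le3\kappa/2$, so the level is at most $0.6\epsilon/0.7$. ∎

### 4.1 Arbitrary Queries

**Definition 2.** *A $(\sigma,\tau)$-scheme for $f$ is a partition of $\mathcal Z$ into unions of fibers $A_0,\dots,A_L$ of $f$, together with points $y_0,\dots,y_L\in\mathcal R$, such that:*

1. *$d(f(x),y_j)\le\sigma$ for all $x\in A_j$ and all $j\ge0$;*
2. *$t(\mathcal Z\setminus A_0)\ge\tau$;*
3. *$\displaystyle\sum_{j\ge1}\frac{\max\{\sigma,d(y_j,y_0)\}^p}{\Phi(t(A_j)/\tau)}\le\sigma^p$.*

*Let $\Gamma_p(f,\tau)$ be the infimum of the $\sigma>0$ for which such a scheme exists.*

This quantity involves only distances between answers and numbers of inputs.

**Theorem 2.** *There is an absolute constant $c_1>0$ such that, for every query $f$, every $p\ge1$ and every $\epsilon\le\epsilon_0$,*
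$$\tfrac1{24}\,\Gamma_p(f,c_1T)\le\mathrm{Err}_p(f)\le2\,\Gamma_p(f,5T).$$
*The upper bound holds for all $\epsilon\le1$ and uses decoy mechanisms.*

*Proof.* Take a $(\sigma,5T)$-scheme. On $A_j$ with $j\ge1$, output $j$. On $A_0$, output each $j\ge1$ with probability $1/\Phi(t(A_j)/5T)$, and output $0$ otherwise. Condition 3 shows that these probabilities sum to at most $1$. Lemma 4 with $h=1$ gives privacy. Finally, replace the label $j$ by $y_j$. The error is at most $\sigma$ off $A_0$. On $A_0$ it is at most $2\sigma$, by condition 3 and Minkowski's inequality.

For the lower bound, let $\mathcal M$ be $\epsilon$-private with error at most $\sigma$, where $\sigma>0$. Put $T_1=T/(24C_1)$, so that $T_1\ge1$.

Let $\lambda$ be either $\mathbb E[v_r|A]$, or $Q_A(E)/Q(E)$ for an event $E$ with $Q(E)>0$. The second quantity is an average of quantities of the first kind, so (3) bounds $\psi(\lambda-1)$ in both cases. Since $C_1\epsilon\le1/24$, we obtain
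$$|\lambda-1|\ge\tfrac12\quad\Longrightarrow\quad t(A)\ge12T_1\,\psi(\lambda-1)\ge T_1.\tag{4}$$

*The center.* For $X\sim U$, Markov's inequality gives $\Pr[d(Y,f(X))\le4\sigma]\ge3/4$. Hence there is an output $y_0$ for which $B=\{x:d(f(x),y_0)\le4\sigma\}$ has $U^{y_0}(B)\ge3/4$. Theorem 1 gives $D(U^{y_0}\|U)\le1/8$, so $U(B)\ge1/2$ by Pinsker's inequality.

Now $t(B)<T_1$, so (4) gives $Q\le2Q_B$. Therefore
$$\mathbb E_Q\,d(Y,y_0)^p\le2(5\sigma)^p\le(10\sigma)^p.\tag{5}$$
Put $A_0=\{x:d(f(x),y_0)\le24\sigma\}$. The event $d(Y,y_0)\le20\sigma$ has probability at least $1/2$ under $Q$, and at most $1/4$ on every input outside $A_0$. By (4), $t(\mathcal Z\setminus A_0)\ge T_1$.

*The other parts.* Let $\nu(y)$ be the $Q$-measure of the closed ball of radius $2\sigma$ about $y$. While unassigned inputs remain, choose $y_j$ among their answers so as to maximize $\nu$. Let $A_j$ consist of the unassigned $x$ with $d(f(x),y_j)\le4\sigma$, and put $\nu_j=\nu(y_j)$. Note that $\nu_j>0$, because $Q\ge q^{-n}Q_{\{x\}}$ for every $x$.

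The balls about $y_1,\dots,y_L$ are disjoint. Together with (5), this gives
$$\sum_{j\ge1}\nu_j\le1,\qquad\sum_{j\ge1}\nu_j\,d(y_j,y_0)^p\le(12\sigma)^p.\tag{6}$$
We claim that
$$\lambda_j:=1/(4\nu_j)\le\Phi(t(A_j)/T_1).\tag{7}$$
The right side is at least $e$, so assume $\lambda_j>e$. For $x\in A_j$, the greedy choice gives $\nu(f(x))\le\nu_j$. Hence
$$\frac12\le\int_{d(r,f(x))\le2\sigma}v_r(x)\,Q(dr)\le\frac14+\int v_r(x)\,\mathbf 1\{v_r(x)>\lambda_j\}\,Q(dr).$$
Sum this over $x\in A_j$ with weights $U(x)$. For some $r$, the set $G=\{x:v_r(x)>\lambda_j\}$ is then nonempty and satisfies
$$U(A_j)\le4\lambda U(G),\qquad\text{where }\lambda=\mathbb E[v_r|G]>\lambda_j.$$
By (4), $t(G)\ge12T_1\varphi(\lambda)$. Also $\log(4\lambda)\le3\varphi(\lambda)$ for $\lambda\ge e$. So $t(A_j)\ge9T_1\varphi(\lambda)$, which proves (7).

By (7) and Lemma 1, $1/\Phi(C_0t(A_j)/T_1)\le\nu_j/2$. With (6), this shows that the partition is a $(24\sigma,T_1/C_0)$-scheme. Take $c_1=1/(24C_0C_1)$. ∎

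### 4.2 Linear Queries

Fix $q$, $p$, a norm on $\mathbb R^m$ whose unit ball has volume $\omega$, and a map $g:\mathcal X\to\mathbb R^m$. Assume that the polytope $K=\operatorname{conv}g(\mathcal X)$ has nonempty interior. The query is
$$f(x)=\frac1n\sum_{i=1}^ng(x_i).$$
This covers counts, marginals and histograms, the last with $m=q-1$. In the rest of Section 4, the constants $c,C>0$ may depend on these fixed data. The parameters $\epsilon$ and $\kappa$ may vary with $n$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $g$ on a uniform record. Then $\mu$ is interior to $K$ and $\Sigma$ is invertible. The Cramér rate function is
$$J(y)=\min\{\log q-H(\theta):\mathbb E_\theta\, g=y\},\qquad y\in K,$$
where $\theta$ ranges over distributions on $\mathcal X$. We use three standard facts.

**(F1)** The function $J$ is continuous on $K$, being closed and convex on a polytope [16, Theorem 10.2]. It vanishes only at $\mu$, and $J(y)\sim\frac12(y-\mu)^\top\Sigma^{-1}(y-\mu)$ as $y\to\mu$. Hence $J(y)\asymp\|y-\mu\|^2$. The expansion near $\mu$ and uniform continuity elsewhere also give, for each $\eta>0$, an $L\ge2$ such that
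$$J(z)\ge(1-\eta)J(y)\quad\text{whenever } y,z\in K \text{ and } \|z-y\|\le\|y-\mu\|/L.$$

**(F2)** By the method of types [14, Chapter 11], $U(f\in E)\le(n+1)^q\exp(-n\inf_{E\cap K}J)$. Conversely, for $z\in K$ and $a\in\mathcal X$ there is a set $A_z\subseteq\{x_1=a\}$ such that
$$\|f-z\|\le C/n\ \text{ on }A_z,\qquad t(A_z)\le nJ(z)+C\log n.$$
To obtain it, let $(x_2,\dots,x_n)$ range over a type class nearest to the minimizer in $J(z)$.

**(F3)** Let $P_0$ be a product distribution and $\mu_0=\mathbb E_{P_0}f$. Hoeffding's inequality [15] gives $\mathbb E_{P_0}\exp(cn\|f-\mu_0\|^2)\le2$. By the variational inequality, $D(P\|P_0)\le\kappa$ then implies $\mathbb E_P\|f-\mu_0\|^2\le C\epsilon/N$.

Define $S$, $R$ and $s_N$ by
$$S=\int_K\frac{\|y-\mu\|^p}{\Phi(NJ(y))}\,dy,\qquad s_N^p=\frac m{m+p}R^p,\qquad \omega R^ms_N^p=S.\tag{8}$$
Thus $s_N$ is the error of uniform noise on a ball of radius $R$.

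**Lemma 5.** *Let $N\to\infty$. If $m+p>2$, then*
$$s_N^{m+p}\sim\frac1\omega\Big(\frac m{m+p}\Big)^{m/p}\,\frac{\log N}N\int_K\frac{\|y-\mu\|^p}{J(y)}\,dy.$$
*If $m=p=1$ and the norm is the absolute value, then*
$$s_N\sim\frac{\sqrt\Sigma\,\log N}{2\sqrt N}.$$
*In all cases $R\to0$, $NR^2\ge c\log^2N$ and $\log n=o(nR^2)$.*

*Proof.* For $m+p>2$, the integrand of $S$, multiplied by $N/\log N$, tends to $\|y-\mu\|^p/J(y)$. By Lemma 1 it is dominated by the integrable function $C\|y-\mu\|^{p-2}$. The first formula follows from (8).

For $m=p=1$, write $\rho=|y-\mu|$ and fix a large $M$. On $M/\sqrt N\le\rho\le1/M$, the integrand equals $2\Sigma\log(N\rho^2)/(N\rho)$ up to a factor that tends uniformly to $1$ as $M\to\infty$. Over both sides of $\mu$, this expression integrates to $(1+o(1))\Sigma\log^2N/N$. The remaining range contributes $O_M(\log N/N)$. So $S\sim\Sigma\log^2N/N$, and $s_N^2=S/4$.

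The first two claims about $R$ follow. The last holds because $nR^2\ge cT\log^2N$, $\log n=\log T+\log N$ and $T\ge1$. ∎

**Theorem 3.** *For a fixed linear query as above, if $\kappa\to\infty$ and $N\to\infty$, then*
$$\mathrm{Err}_p(f)=(1+o(1))\,s_N .$$

*Proof.* Fix $\eta\in(0,1/12)$.

*Lower bound.* Let $\mathcal M$ be $\epsilon$-private with error $\sigma$. Fix $a\ne a'$, and put
$$Q'=Q_{\{x_1=a'\}},\qquad K'=\{z\in K:\|z-\mu\|\ge R/\eta\}.$$
For $z\in K'$, apply Lemma 3 to the set $A_z$ of (F2), with
$$\pi=\frac{\kappa-\log q}{nJ(z)+C\log n}.$$
By Lemma 5 and $\kappa\to\infty$, we have $\epsilon/\pi=(1+o(1))NJ(z)\to\infty$, uniformly on $K'$. In particular $\pi\to0$. Hence, uniformly on $K'$,
$$Q_{A_z}\le(1+o(1))\,\Phi(NJ(z))\,Q'.\tag{9}$$

By (F2), (F3) and Minkowski's inequality, there is $\sigma_1=\sigma+O(n^{-1/2})$ such that
$$\int\|y-z\|^p\,Q_{A_z}(dy)\le\sigma_1^p\quad(z\in K'),\qquad\int\|y-\mu\|^p\,Q'(dy)\le\sigma_1^p.$$
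Let $k(u)=(R^p-\|u\|^p)_+$. Its integral over $\mathbb R^m$ is $\omega R^{m+p}p/(m+p)=(p/m)S$. By (9),
$$R^p-\sigma_1^p\le\int k(y-z)\,Q_{A_z}(dy)\le(1+o(1))\,\Phi(NJ(z))\int k(y-z)\,Q'(dy).$$

Multiply by the weight $\|z-\mu\|^p/\Phi(NJ(z))$ and integrate over $K'$. The total weight is $(1-o(1))S$, because $K\setminus K'$ contributes at most
$$R^{m+p}\int_{\|u\|\le1/\eta}\frac{\|u\|^p\,du}{\Phi(cNR^2\|u\|^2)}=o(S).$$
Whenever $k(y-z)>0$ and $z\in K'$, we have $\|z-\mu\|\le\|y-\mu\|/(1-\eta)$. Exchanging the integrals therefore gives
$$R^p-\sigma_1^p\le(1+o(1))(1-\eta)^{-p}\,\frac pm\,\sigma_1^p.$$
Since $\eta$ is arbitrary and $n^{-1/2}=o(R)$, we conclude that $\sigma\ge(1-o(1))s_N$.

*Upper bound.* Put $\rho_0=(R/\sqrt N)^{1/2}$, so that $\rho_0=o(R)$ and $N\rho_0^2\to\infty$. Let
$$A_0=\{x:\|f(x)-\mu\|\le\rho_0\},\qquad t_0=t(\mathcal Z\setminus A_0).$$
By (F3), $t_0\ge cn\rho_0^2-\log2$, so $t_0/T\to\infty$.

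Off $A_0$, output a uniform point of the ball of radius $R$ about $f(x)$. The error there is exactly $s_N$, and the density is at most $h=1/(\omega R^m)$. Put
$$T'=(1+\eta)T,\qquad\nu_0(y)=h/\Phi(t(Z_y)/T').$$
The function $\nu_0$ vanishes unless $y$ is within $R$ of $K$. Take $L$ from (F1). We bound the moment $\int\|y-\mu\|^p\nu_0(y)\,dy$ in three regions.

- Suppose $\|y-\mu\|\le LR$. Since $t(Z_y)\ge t_0$, this region has $\nu_0$-mass at most $L^m/\Phi(t_0/T')=o(1)$. Its moment is $o(s_N^p)$.
- Suppose $y\in K$ and $\|y-\mu\|>LR$. For large $n$, (F1), (F2) and Lemma 5 give $t(Z_y)\ge(1-2\eta)nJ(y)$. Thus $t(Z_y)/T'\ge(1-3\eta)NJ(y)$. By Lemma 1, the moment is at most $hS/(1-3\eta)=s_N^p/(1-3\eta)$.
- Suppose $y\notin K$ and $y$ is within $R$ of $K$. This region has volume $O(R)$, and $t(Z_y)\ge cn$ on it because $\mu$ is interior. Its moment is $O(hR\log N/N)=o(s_N^p)$.

For large $n$, the total moment is therefore at most $(1+4\eta)s_N^p$. The total mass is at most
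$$o(1)+(1+4\eta)s_N^p/(LR)^p<1.$$
Complete $\nu_0$ to a probability density $\nu$ by spreading the missing mass over the ball of radius $\rho_0$ about $\mu$. Use $\nu$ on $A_0$, where the error is then at most $(1+4\eta+o(1))s_N$.

In Lemma 4 we have $\zeta=o(\epsilon)$ and $\kappa'/T'=(1+o(1))\epsilon/(1+\eta)$. So the mechanism is jointly $\epsilon$-private for large $n$. Letting $\eta\to0$ finishes the proof. ∎

Corollary 1 is the case $K=[0,1]$, $\omega=2$, $\Sigma=1/4$ and $J=\log2-H_2$.

### 4.3 Weakly Dependent Priors

The decoy mechanism uses the fact that $\Delta_b$ is centered at the uniform distribution. The order of the error does not depend on this feature. Let $\Pi_\kappa$ be the set of priors $P$ with $D(P\|P_0)\le\kappa$ for some product distribution $P_0$. It contains $\Delta_b$ and every independent prior.

**Theorem 4.** *For a fixed linear query and all sufficiently large $N$, there is an additive noise mechanism with error $O(s_N)$ that is jointly $\epsilon$-private with respect to $\Pi_\kappa$.*

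*Proof.* Let $c_2>0$ be a small constant, and let $F$ be as in Lemma 1. Add noise with density
$$\gamma(z)\ \propto\ \frac{e^{-\|z\|}}{F\big(\sqrt{c_2N}\,(\|z\|-R)_+\big)}.$$

Given $P\in\Pi_\kappa$, take a corresponding $P_0$ and put $\mu_0=\mathbb E_{P_0}f$. For an output $r$, put
$$v(x)=\frac{\gamma(r-f(x))}{\gamma(r-\mu_0)},\qquad u(x)=\|f(x)-\mu_0\|\le\operatorname{diam}K.$$
By item 4 of Lemma 1, both $v$ and $1/v$ are at most $e^uF(\sqrt{c_2N}\,u)$. Hence
$$|v-1|\le e^u\big(F(\sqrt{c_2N}\,u)-1\big)+(e^u-1).$$
Since $\psi(F(s)-1)=s^2$, Lemma 1 gives $\psi(v-1)\le C(c_2N+1)u^2$, with $C$ independent of $c_2$. By (F3),
$$\mathbb E_P\psi(v-1)\le C(c_2+1/N)\,\epsilon\le\epsilon/12$$
for small $c_2$ and large $N$. Lemma 2 gives privacy.

The normalizing integral of $\gamma$ is at least $cR^m$. By item 3 of Lemma 1, the $p$th moment of the noise is at most
$$(2R)^p+\frac C{NR^m}\int_{2R}^\infty\rho^{m+p-3}\log(2+N\rho^2)\,e^{-\rho}\,d\rho.$$
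The integral is $O(\log N)$ if $m+p>2$, and $O(\log^2N)$ if $m=p=1$. In both cases the moment is $O(R^p+S/R^m)=O(s_N^p)$. ∎

When also $\kappa\to\infty$, Theorem 3 shows that this order is optimal for $\Pi_\kappa$.

### 4.4 Discussion

The three requirements of [1] lead to different accuracies under the same assumption.

**Proposition 1.** *Fix a linear query and let $n\to\infty$. With respect to $\Delta_b$:*

1. *under $\epsilon$-information privacy, the error is bounded away from zero;*
2. *under $\epsilon$-relative entropy privacy, the optimal error tends to zero if and only if $N\to\infty$;*
3. *under $\epsilon$-mutual information privacy, error $O(N^{-1/2})$ is attainable.*

*Proof.* Suppose that, for a constant $\Lambda\ge1$ and a distribution $Q^*$, we have $Q_{\{x\}}\le\Lambda Q^*$ whenever $x_1=a$. For large $n$, there are more than $2\Lambda$ such inputs whose answers are pairwise at least $c/\Lambda$ apart. If the error is at most $\sigma$, the ball of radius $2\sigma$ about each answer has $Q^*$-measure at least $1/(2\Lambda)$. These balls cannot be disjoint, so $\sigma\ge c/(4\Lambda)$.

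For item 1, use (2) with $A=\{x\}$ and let $\pi\to0$. The condition $\pi'/\pi\le e^\epsilon$ yields $Q_{\{x\}}\le e\,Q_{\{x_1=a'\}}$, so the packing argument applies.

For item 2, (3) gives $Q_{\{x\}}\le\Phi(C_1(1+N\log q))\,Q$. The packing argument thus applies along any subsequence on which $N$ is bounded. Theorem 4 gives the converse.

For item 3, add Gaussian noise with covariance $(C_2/N)I$. Comparing the output with the same Gaussian centered at $\mu$ gives
$$I(X_i;Y)\le I(X;Y)\le\frac N{2C_2}\,\mathbb E_P\|f-\mu\|_2^2.$$
By (F3), this is at most $\epsilon$ for a large enough constant $C_2$. ∎

Under the hypotheses of Corollary 1, the root mean square errors for a fraction are thus $\Omega(1)$, $\Theta((\log N/N)^{1/3})$ and $O(N^{-1/2})$.

Item 1 also shows that replacing $\Delta_b$ by the classes of [1] changes the attainable utility. With at most $k$ dependent records, [1, Theorem 1] and Laplace noise give error $O(k/(\epsilon n))$ under information privacy.

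## 5 Group Privacy

**Corollary 2.** *Let $\mathcal M$ be $\epsilon$-private.*

1. *If $\epsilon\le\epsilon_0$, then $D(P^r_I\|P_I)\le30C_1\epsilon$ for every group $I\subseteq[n]$, every $P\in\Delta_b$ and every $r$ with $\mathbb E_Pw_r>0$. In particular, $I(X;Y)\le30C_1\epsilon$ for every prior in $\Delta_b$.*
2. *For every distribution of $X$, whether or not it lies in $\Delta_b$,*
$$I(X;Y)\le\log\Phi\big(C_1\epsilon\,(1+n\log q/\kappa)\big).$$

*Proof.* Item 1 follows from Theorem 1 and data processing. For item 2, use $I(X;Y)\le\max_xD(Q_{\{x\}}\|Q)$ and apply (3) to singletons. ∎

Section 3.3 of [1] argues that per-record constraints leave $I(X;Y)$ large when $n$ is large. For relative entropy privacy under $\Delta_b$, size alone does not achieve this. If the adversary may know a fixed fraction of the $n\log q$ nats, the information released is bounded independently of $n$.

## 6 Composition Privacy

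**Proposition 2.** *Fix $q$ and $\epsilon$, and let $N\to\infty$. There is an $\epsilon$-private mechanism with one output bit for which two independent runs have privacy level at least $(1-o(1))\log N$.*

*Proof.* Put $x^*=(a,\dots,a)$ and $\Lambda=\Phi(N\log q/5)$. Output $1$ with probability $1$ on $x^*$, and with probability $1/\Lambda$ elsewhere. For large $N$, Lemma 4 with $A_0=\mathcal Z\setminus\{x^*\}$ gives $\epsilon$-privacy.

Take the prior (2) with $A=\{x^*\}$ and $\pi=1/(1+\Lambda^2)$. It lies in $\Delta_b$ once $\Lambda^2\ge2N\log q/\epsilon$, which holds for large $N$. After the output $(1,1)$, the posterior probability of $X_1=a$ is $1/2$. The relative entropy is
$$\tfrac12\log\frac1{4\pi(1-\pi)}\ge\log(\Lambda/2)=(1-o(1))\log N.\qquad∎$$

## 7 Other Related Works

Geng and Viswanath [9] show that, for large $\epsilon$, optimal differentially private noise has magnitude of order $e^{-\epsilon/2}$ and second moment of order $e^{-2\epsilon/3}$. Their balance between a narrow peak and a low floor also underlies our exponents for $m=1$. Here the height of the floor has to be derived from the entropy constraint, and it varies with the rate function $J$.

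Packing arguments for privacy go back to Hardt and Talwar [10]. The lower bound of Theorem 3 is a weighted, continuous version. Noise with polynomial tails was used for smooth sensitivity by Nissim, Raskhodnikova and Smith [11]. The idea of letting one class answer truthfully while the other provides cover appears in Mangat's randomized response [12]. Bai et al. [13] give other failures of composition for posterior-based definitions.

## 8 Conclusion

For $\kappa\ge2\log q$ and $\epsilon\le1$, relative entropy privacy under Assumption 1 permits vanishing error for a fixed linear query exactly when $\kappa=o(\epsilon n)$. When also $\kappa\to\infty$, Theorem 3 gives the asymptotically best error.

Several questions remain. We do not treat $\kappa<2\log q$, and we do not determine the leading constant for bounded $\kappa$ or for $\Pi_\kappa$. Theorem 2 allows growing dimension, but it loses a constant factor in $\epsilon$ and gives no efficient way to find a scheme.
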